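# Personalized Distributed Bilevel Optimization at the Single-Level Rate

Claude

*Autonomous unpublished manuscript*

***Abstract*— A network of $m$ nodes minimizes an average $\Phi$ of nonconvex functions, each evaluated at the solution of the node's own strongly convex inner-level problem. Niu, Sun, Huang and Xu proved the rate $\mathcal O(1/\sqrt K)$ for $\mathbb E\|\nabla\Phi\|^2$ after $K$ rounds, with no speedup in $m$. Under the smoothness and noise conditions used in their analysis, we obtain $\mathcal O\big(\sigma/\sqrt{mK}+(\sigma^2+D)/K\big)$ for all $m$ and $K$, where $\sigma^2$ is the variance and $D$ the diameter. For bounded $\sigma$ this is the optimal rate of single-level optimization, with no intermediate term and no logarithm. Each sample is used once, and the sample functions need not be smooth. The main tool is a random audit, in which a few nodes use held-out data to cancel the first-order effect of the inner-level errors of the whole network. We prove that all three terms are necessary for zero-respecting algorithms, and that the rate is unattainable if the highest-order Lipschitz condition is relaxed to a Hölder condition.**

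## I. Introduction

In bilevel optimization, the objective is evaluated at the solution of a second optimization problem. When the data are spread over a network, each node may fit its own inner model while all nodes share the outer variable. This gives the personalized distributed bilevel optimization (PDBO) problem

$$
\min_{x\in\mathbb R^n}\Phi(x)=\frac1m\sum_{i=1}^m\underbrace{f_i(x,\theta_i^*(x))}_{\Phi_i(x)},\qquad \theta_i^*(x)=\arg\min_{\theta\in\mathbb R^p}g_i(x,\theta).\tag{1}
$$

Here $g_i$ is strongly convex in $\theta$, and node $i$ sees only stochastic derivatives of $f_i$ and $g_i$. A random point $x$ is $\epsilon$-stationary if $\mathbb E\|\nabla\Phi(x)\|^2\le\epsilon$.

Centralized methods estimate the hypergradient $\nabla\Phi$ by inner loops [2] or by recursively updated auxiliary variables [3]. When all nodes share one inner problem, D-SOBA [4] and SPARKLE [5] attain the linear-speedup rate $1/\sqrt{mK}$ after a transient period. They average the inner variables over the network, which is not possible in (1).

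For (1), SPDB [6] needs $\mathcal O(\epsilon^{-2}\log\frac1\epsilon)$ samples per node. Niu *et al.* [1] removed the logarithm with L-PDBO, whose rate is
$$\mathcal O\Big(\frac{\sigma}{\sqrt K}+\frac1{(1-\rho)^{2/3}K^{2/3}}+\frac1K\Big),$$
where $1-\rho$ is the spectral gap. The later method LoPA-GT [7] needs less smoothness and has rate $\mathcal O\big((\sigma_{\rm p}+\sigma_{\rm c}/\sqrt m)/\sqrt K+(1-\rho)^{-2}/K\big)$. Its inner-level noise $\sigma_{\rm p}$ is not reduced by adding nodes. Variance reduction for local inner problems [8] requires smooth sample functions. Multilevel Monte Carlo [9] makes the expected total sample count independent of the number of inner problems, but occasionally runs long sequential inner loops.

By comparison, the optimal single-level rate is $\sigma/\sqrt{mK}+D/K$ [10]. To our knowledge, no published method attains it for (1).

**Main Contributions of This Work:**

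- We give an algorithm, A-PDBO, with rate $\mathcal O(\sigma/\sqrt{mK}+(\sigma^2+D)/K)$ for every $m$ and $K$ (Theorem 1). For bounded $\sigma$ it needs $\mathcal O(\frac1{m\epsilon^2}+\frac1\epsilon)$ samples per node and $\mathcal O(D/\epsilon)$ communication rounds. Both costs are $\mathcal O(\epsilon^{-2})$ in [1], [7]. If only gossip is allowed, $D$ is replaced by $\log m/\sqrt{1-\rho}$.
- We prove a matching lower bound for zero-respecting algorithms (Theorem 2). Its term $\sigma^2/K$ is the price of personalization, which no number of nodes can remove. The same construction shows that the smoothness exponent is sharp.

## II. Algorithm Development

The $m\ge2$ nodes form a connected undirected graph of diameter $D$. In one *round*, each node makes at most five oracle calls and then exchanges a message with each neighbor. An iteration of L-PDBO is one round.

Write $z=(x,\theta)$, $G_i=\nabla_\theta g_i$, $H_i=\nabla^2_{\theta\theta}g_i$ and $J_i=\nabla^2_{x\theta}g_i\in\mathbb R^{n\times p}$. Define

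$$
w_i=H_i^{-1}\nabla_\theta f_i,\quad \psi_i=\nabla_xf_i-J_iw_i,\quad B_i=(\partial_\theta\psi_i)H_i^{-1},\quad A_i(x)=B_i(x,\theta_i^*(x)).
$$

Implicit differentiation gives $\nabla\Phi_i(x)=\psi_i(x,\theta_i^*(x))$.

The algorithm has one integer parameter $\tau$. With $L,\mu,\sigma$ as in Section III-A, set

$$
\alpha=\tau^{-2},\quad T=\tau^4,\quad \omega^2=\min\{1,m\alpha^2\},\quad b=\max\{1,\lceil\sigma^2/\omega^2\rceil\},\quad \eta=\frac{\mu}{4L}.
$$

In the algorithm, every hatted derivative is the average of $b$ fresh oracle calls. We use the convention $0/0=0$. Communication applies a matrix $P$, at a cost of $R\ge1$ rounds, such that

$$
P\mathbf 1=\mathbf 1,\qquad \mathbf 1^{\rm T}P=\mathbf 1^{\rm T},\qquad \max_i\sum_j\Big|P_{ij}-\frac1m\Big|\le\frac1{4\sqrt m}.\tag{2}
$$

The outer variable moves by gradient tracking [11] with normalized steps [12] of length $\alpha$. The vector $w_i$ is tracked by the recursion of [1], [3]. Our goal is a network-averaged hypergradient with error $\mathcal O(\alpha)$, and we reach it with two strategies.

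**(S1) Tracking the Inner Residual.** Node $i$ keeps an estimate $r_i^k$ of $G_i(z_i^k)$ and moves $\theta_i$ against it. An estimate $r$ is carried to the next iterate by

$$
\mathrm{Move}_i^k(r,\beta)=(1-\beta)r+\beta\hat G_i(z_i^k)+\hat J_i(\tilde z)^{\rm T}(x_i^{k+1}-x_i^k)+\hat H_i(\tilde z)(\theta_i^{k+1}-\theta_i^k),
$$

where $\tilde z$ is a fresh uniform point of the segment $[z_i^k,z_i^{k+1}]$. This is Hessian-corrected momentum [13] with random interpolation as in [14]. STABLE [15] also predicts the motion of the inner solution.

**(S2) Auditing the Remaining Error.** Strategy (S1) leaves an error $e_i^k=r_i^k-G_i(z_i^k)$ of size up to $\sqrt\alpha$, which shifts the hypergradient by about $-A_i(x_i^k)e_i^k$. These shifts need not average out over the nodes. Each error persists for about $1/\alpha$ iterations, during which $x$ may travel a constant distance along a path that depends on the errors. The oracles do not supply $A_i$, and finite differences amplify their noise.

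We therefore let each node maintain two *reserves*, which are further estimates of $G_i(z_i^k)$ that do not influence the iterates. In each epoch of $\tau$ iterations, a random fraction $1/\tau$ of the nodes spend a reserve to measure their shift. The measurement runs in the background and is applied in the next epoch. The choice $\tau=\alpha^{-1/2}$ makes an epoch long enough to average the finite-difference noise and short enough for the result to remain valid.

Removing a first-order bias with split samples is a statistical idea [16], applied to hypergradient estimation in [17]. Protecting held-out data from adaptive use is the subject of [18]. The new element here is the delayed, subsampled audit, which needs no additional derivative oracle.

The subroutines are as follows.

- $\mathrm{SGD}_i(x)$ starts from $\theta=0$, performs $\theta\leftarrow\theta-\hat G_i(x,\theta)/(L+\mu l)$ for $l=0,\dots,T-1$, and returns $\theta$.
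- $\mathrm{Solve}_i(z,\hat h)$ runs $u^{l+1}=u^l-\eta(\hat H_i(z)u^l-\hat h)$ from $u^0=0$ and returns $\frac1\tau\sum_{l=\tau+1}^{2\tau}u^l$. Here $\hat h$ is either a fixed vector or is resampled at each step.
- $\mathrm{Est}_i(z)$ computes $u=\mathrm{Solve}_i(z,\nabla_\theta\hat f_i(z))$ and returns the average of $\tau$ evaluations of $\nabla_x\hat f_i(z)-\hat J_i(z)u$.
- $\mathrm{Audit}_i(z,d)$ computes $u=\mathrm{Solve}_i(z,d)$ and returns
$$\tau\|u\|\Big[\mathrm{Est}_i\Big(x,\theta+\frac{u}{\tau\|u\|}\Big)-\mathrm{Est}_i(x,\theta)\Big].$$

An audit uses $14\tau$ minibatches, that is, 14 per iteration of its epoch.

---

**Algorithm 1** A-PDBO (at node $i$)

**Initialize** $x_i^0=0$, $\theta_i^0=\mathrm{SGD}_i(0)$, $r_i^0=v_i^0=0$ and $y_i^{-1}=s_i^{-1}=c_i^{-1}=0$. Let each reserve $q_i,q_i'$ be the average of its own $\tau^2$ evaluations of $\hat G_i(z_i^0)$, with counter $\tau^2$.

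**For** $k=0,\dots,T-1$, with $t=\lfloor k/\tau\rfloor$:

1. **Audit** (only if $k=t\tau$). Toss a coin with success probability $1/\tau$. On failure, set $c_i^t=0$. On success, start computing $c_i^t=\tau\,\mathrm{Audit}_i(z_i^k,r_i^k-q_i)$, replace $q_i$ and its counter by those of $q_i'$, and reset $q_i'$ and its counter to $0$.
2. **Estimate the hypergradient:** $s_i^k=\nabla_x\hat f_i(z_i^k)-\hat J_i(z_i^k)v_i^k+c_i^{t-1}$.
3. **Update the decision variables:**
$$y_i^k=\sum_jP_{ij}(y_j^{k-1}+s_j^k-s_j^{k-1}),\qquad x_i^{k+1}=\sum_jP_{ij}x_j^k-\alpha\frac{y_i^k}{\|y_i^k\|},\qquad\theta_i^{k+1}=\theta_i^k-\eta r_i^k.$$
4. **Update the auxiliary variables:**
$$r_i^{k+1}=\mathrm{Move}_i^k(r_i^k,\alpha),\qquad v_i^{k+1}=v_i^k-\eta\big(\hat H_i(z_i^k)v_i^k-\nabla_\theta\hat f_i(z_i^k)\big).$$
For each reserve $q$ with counter $a$, set $q\leftarrow\mathrm{Move}_i^k(q,\frac1{a+1})$ and $a\leftarrow a+1$.

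**Output.** Node 1 computes $M=\frac1T\sum_k\|y_1^k\|$, draws $\hat k$ uniformly from $\{k:\|y_1^k\|\le2M\}$ and broadcasts it. Node $i$ returns $\hat x_i=x_i^{\hat k}$ and $\hat\theta_i=\mathrm{SGD}_i(\hat x_i)$.

---

## III. Convergence Analysis

### A. Standard Assumptions

Fix $0<\mu\le1\le L$. Matrices and tensors carry the operator norm, and Lipschitz continuity refers to $z$.

*Assumption 1 (**Outer-level functions**):* $\|\nabla_\theta f_i\|\le L$, and $\nabla f_i$ and $\partial_\theta\nabla f_i$ are $L$-Lipschitz. Moreover, $\|\nabla_xf_i(0,0)\|\le L$ and $\Phi(0)-\inf\Phi\le L$.

*Assumption 2 (**Inner-level functions**):* $\mu I\preceq H_i\preceq LI$, $\|J_i\|\le L$ and $\|G_i(0,0)\|\le L$. The maps $H_i,J_i,\partial_\theta H_i,\partial_\theta J_i$ are $L$-Lipschitz.

*Assumption 3 (**Stochastic oracles**):* A call at node $i$ returns an unbiased estimate of one of $\nabla_xf_i,\nabla_\theta f_i,G_i,H_i,J_i$ at one point, with mean squared error at most $\sigma^2$. Different calls use independent samples.

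*Assumption 4 (**Network**):* The graph supports a doubly stochastic matrix $W$ with $\rho=\|W-\mathbf 1\mathbf 1^{\rm T}/m\|^2<1$.

These are the conditions on which the analysis of [1] rests, except that we do not need $\nabla_xf_i$ to be bounded. One point needs explanation. The list in [1] names only $\partial_\theta J_i$ among the Lipschitz third derivatives. However, its Proposition 3 states that $x\mapsto w_i(x,\theta_i^*(x))$ has a Lipschitz derivative, and this relies on the condition on $\partial_\theta H_i$ as well. For example, for $f_i=\theta$ and $g_i=h(\theta)-x\theta$, that derivative is $-h'''/(h'')^3$, which is Lipschitz only if $h'''$ is. We therefore state the condition explicitly, as in [3].

### B. Technical Preliminaries

Throughout, $C$, $C_j$, $\tau_0$ and the constants in $\mathcal O(\cdot)$ depend only on $L$ and $\mu$. Assumptions 1–4 are in force and $\tau\ge\tau_0$. Put

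$$\gamma=\eta\mu,\qquad \varphi(t)=\min\{t,t^2\},\qquad \|U\|_{L^2}=(\mathbb E\|U\|^2)^{1/2}.$$

A bar denotes the average over all nodes. All proofs are in the Appendix.

*Proposition 1 (**Hypergradient expansion**):* The maps $w_i,\partial_\theta\psi_i,A_i,B_i$ are bounded by $C$ and $C$-Lipschitz, and $\theta_i^*$ and $\nabla\Phi_i$ are $C$-Lipschitz. For all $z$ and $r$, with $e=r-G_i(z)$,

$$
\|\psi_i(z)-\nabla\Phi_i(x)+A_i(x)e\|+\|(B_i(z)-A_i(x))e\|\le C\big(\|r\|+\varphi(\|e\|)\big).\tag{3}
$$

*Proposition 2 (**Consensus**):* Condition (2) can be met with $R=2D$ on a spanning tree, or with $R=\mathcal O(\log m/\sqrt{1-\rho})$ by gossip. Under (2), we always have $\|x_i^k-\bar x^k\|\le3\alpha$ and $\|x_i^{k+1}-x_i^k\|\le5\alpha$.

*Proposition 3 (**Subroutines**):* For fixed arguments,

$$
\mathbb E\|\mathrm{SGD}_i(x)-\theta_i^*(x)\|^2\le C\big(\alpha^4\|\theta_i^*(x)\|^2+\omega^2\alpha^2\big),\tag{4}
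$$

$$
\|\mathbb E\,\mathrm{Audit}_i(z,d)-B_i(z)d\|\le C\|d\|/\tau,\qquad\mathbb E\|\mathrm{Audit}_i(z,d)\|^2\le C\tau\|d\|^2.\tag{5}
$$

### C. Main Results

Fix a nonempty set $S$ of nodes, and write

$$\langle U_i\rangle_S=\frac1{|S|}\sum_{i\in S}U_i,\qquad \delta_S=\alpha+\frac{\omega}{\sqrt{|S|}}.$$

For the whole network $\delta_S\le2\alpha$, and for a single node $\delta_S\le2\omega$. The first lemma controls the right side of (3). It does so in mean square, although the oracles need not have fourth moments.

*Lemma 1 (**Inner-level errors**):* For all $i$ and $k$,

$$
\mathbb E\|r_i^k\|^2\le C\alpha^2,\qquad\mathbb E\|e_i^k\|^2\le C\omega^2\alpha,\qquad\big\|\langle\varphi(\|e_i^k\|)\rangle_S\big\|_{L^2}\le C\delta_S.
$$

The step-size of $v_i^k$ is constant, so its error can remain of order $\omega$. The next lemma shows that this error averages out.

*Lemma 2 (**Hessian-inverse-vector product errors**):*

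$$
\big\|\langle J_i(z_i^k)(v_i^k-w_i(z_i^k))\rangle_S\big\|_{L^2}\le C\big(\delta_S+(1-\gamma)^k\big).
$$

The audits recover the linear term in (3), whatever the dependence between the iterates and the errors.

*Lemma 3 (**Audit errors**):* For $k=t\tau$, we have $\big\|\langle c_i^t-A_i(x_i^k)e_i^k\rangle_S\big\|_{L^2}\le C\delta_S$.

*Lemma 4 (**Hypergradient errors**):*

$$
\big\|\langle s_i^k-\nabla\Phi_i(x_i^k)\rangle_S\big\|_{L^2}\le C\big(\delta_S+(1-\gamma)^k\big).
$$

**Theorem 1.** *Suppose Assumptions 1–4 hold and $\tau\ge\tau_0$. Algorithm 1 uses $\mathcal O(\sigma^2T^2/m+(1+\sigma^2)T)$ oracle calls per node and $\mathcal O(RT)$ communication rounds. For all nodes $i,j$, we have $\|\hat x_i-\hat x_j\|\le6/\sqrt T$ and*

$$
\mathbb E\|\nabla\Phi(\hat x_i)\|^2+\mathbb E\|\nabla_\theta g_i(\hat x_i,\hat\theta_i)\|^2\le C/T.\tag{6}
$$

*Consequently, for every $m$ and every budget of $K\ge1$ rounds, the left side of (6) can be made at most*

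$$
C\min\Big\{1,\ \frac{\sigma}{\sqrt{mK}}+\frac{\sigma^2+R}{K}\Big\},\tag{7}
$$

*where $R=2D$ with a spanning tree and $R=\mathcal O(\log m/\sqrt{1-\rho})$ with gossip.*

*Remark 1:* Compared with Theorem 1 of [1], the leading term is divided by $\sqrt m$ and the term of order $K^{-2/3}$ disappears. For constant $\sigma$, linear speedup begins after $\mathcal O(mR^2)$ rounds. Equivalently, it holds as long as $mR=\mathcal O(1/\epsilon)$. The bound in [1] concerns a uniformly random iterate, whereas (7) concerns an iterate drawn from a computable set containing at least half of them.

## IV. Lower Bounds

A node *discovers* coordinate $j$ of $x$ when it receives an estimate of $\nabla_xf_i$ with nonzero $j$-th entry, or of $J_i$ with nonzero $j$-th row. Following [10], [19], [20], we call an algorithm *zero-respecting* if a node makes coordinate $j$ nonzero in a query or output only after news of such a discovery could have reached it. Randomization, message sizes and the $\theta$-components of queries are unrestricted. Both L-PDBO and Algorithm 1 are zero-respecting when started at $x=0$.

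Let $D_*\ge1$ be the largest distance between two sets of at least $m/6$ nodes each.

**Theorem 2.** *Let $\mu=1$ and let $L$ be a sufficiently large absolute constant. There is an absolute constant $c>0$ such that the following hold for every graph, every $K$ and $\sigma$, and every zero-respecting $K$-round algorithm with output $\hat x$.*

*(i) Some instance satisfying Assumptions 1–3, in sufficiently high dimension, has*

$$
\mathbb E\|\nabla\Phi(\hat x)\|^2\ge c\min\Big\{1,\ \frac\sigma{\sqrt{mK}}+\frac{\sigma^2+D_*}K\Big\}.
$$

*(ii) If $\sigma\ge1$ and $\partial_\theta\nabla f_i$ is only required to be $\nu$-Hölder with constant $L$, where $0<\nu\le1$, then some instance has*

$$
\mathbb E\|\nabla\Phi(\hat x)\|^2\ge c\min\Big\{1,\ (\sigma^2/K)^{\frac{2+2\nu}{3+\nu}}\Big\}.
$$

The terms $\sigma/\sqrt{mK}$ and $D_*/K$ come from the single-level arguments of [20] and [10]. The term $\sigma^2/K$ and part (ii) use the private inner problems.

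*Remark 2:* For every $1\le D<m$ there is a graph of diameter $D$ with $D_*\ge D/3$. Arrange the nodes in $D+1$ cliques of nearly equal size, join consecutive cliques completely, and take the first and the last $\lfloor D/3\rfloor+1$ cliques as the two sets. Hence (7) with $R=2D$ is the exact worst-case order in $(m,K,\sigma,D)$ for zero-respecting algorithms. For $\nu<1$ the exponent in (ii) is below one, so (7) then fails when $m$ and $K$ are large.

## V. Conclusions

Under the conditions used to analyze L-PDBO, the optimal rate of zero-respecting algorithms for (1) is the single-level rate plus $\sigma^2/K$. It is attained by tracking the inner residuals and auditing them on a small random set of nodes. We have not optimized the dependence on $L/\mu$ or tested the method numerically. The exact rate under Hölder smoothness, as a function of $m$, is not determined here.

## VI. Appendix

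We use the following facts repeatedly:

$$\alpha\le\omega\le1,\quad \eta^2\le\gamma/4,\quad\gamma\le1/4,\quad\|I-\eta H_i\|\le1-\gamma,\quad((1-\gamma)a+a')^2\le(1-\gamma)a^2+a'^2/\gamma.$$

A minibatch gradient has variance at most $\omega^2$. A minibatch matrix, or its transpose, applied to a fixed vector $u$ has variance at most $\omega^2\|u\|^2$.

An audit uses only its inputs and its own draws, so in the analysis we regard it as finished when it starts. Let $\mathcal F^k$ be generated by all draws made before Step 4 of iteration $k$, and write $\mathbb E_k=\mathbb E[\,\cdot\,|\mathcal F^k]$. Then $z_i^{k+1}$ is $\mathcal F^k$-measurable, and all updates in Step 4 are independent given $\mathcal F^k$. We omit the node index when possible.

### A. Proof of Proposition 1

We have
$$\partial_\theta w=H^{-1}\big(\nabla^2_{\theta\theta}f-(\partial_\theta H)w\big),\qquad \partial_\theta\psi=\nabla^2_{x\theta}f-(\partial_\theta J)w-J\,\partial_\theta w.$$
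Sums and products of bounded Lipschitz maps are bounded and Lipschitz, and the derivative $-H^{-1}J^{\rm T}$ of $\theta^*$ is bounded. This gives the first assertions.

Let $z^*=(x,\theta^*(x))$ and $h=\theta-\theta^*(x)$, so that $\|h\|\le\|G(z)\|/\mu$. Since $\partial_\theta\psi$ and $H$ are bounded and Lipschitz,

$$\psi(z)-\psi(z^*)=\partial_\theta\psi(z^*)h+\mathcal O(\varphi(\|h\|)),\qquad G(z)=H(z^*)h+\mathcal O(\varphi(\|h\|)).$$

Also $\|B(z)-A(x)\|\le C\min\{1,\|h\|\}$. This proves (3) for $r=0$. The general case follows because $A$ and $B$ are bounded and $\varphi(\|G(z)\|)\le4\|r\|+4\varphi(\|e\|)$. ∎

### B. Proof of Proposition 2

Summing up a breadth-first tree and broadcasting the average gives $P=\mathbf 1\mathbf 1^{\rm T}/m$ in $2D$ rounds.

For gossip we use Chebyshev acceleration [21]. Let $\lambda=\max\{\sqrt\rho,1/2\}$ and $P=\mathsf T_R\big(\frac{W+W^{\rm T}}{2\lambda}\big)/\mathsf T_R(1/\lambda)$, where $\mathsf T_R$ is the Chebyshev polynomial of degree $R$. Then $\|P-\mathbf 1\mathbf 1^{\rm T}/m\|\le2(1+\sqrt{1-\lambda^2})^{-R}$. This is at most $1/(4m)$ for the stated $R$, which implies (2).

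By (2), $\max_i\|x_i^{k+1}-\bar x^{k+1}\|\le\frac14\max_i\|x_i^k-\bar x^k\|+2\alpha$. The deviation is therefore at most $8\alpha/3$, and each step has length at most $\frac54\cdot\frac{8\alpha}3+\alpha\le5\alpha$. ∎

### C. Proof of Proposition 3

Let $a_l$ be the mean squared error of SGD after $l$ steps. The exact gradient step contracts by the factor $1-\mu/(L+\mu l)$, so
$$(L+\mu l)^2a_{l+1}\le(L+\mu(l-1))^2a_l+\omega^2.$$
Summing over $l<T=\alpha^{-2}$ gives (4).

In Solve, let $h=\mathbb E\hat h$. Put $\beta=\|d\|$ if $\hat h=d$, and $\beta=L$ otherwise. The noise $\zeta^l=\hat h-h-(\hat H-H)u^l$ is a martingale difference with conditional variance at most $\omega^2(\beta^2+\|u^l\|^2)$. Hence

$$
\mathbb E[\|u^{l+1}\|^2\,|\,u^l]\le(1-\gamma/2)\|u^l\|^2+C\beta^2,\tag{8}
$$

and $\mathbb E\|u^l\|^2\le C\beta^2$. Moreover,

$$u^l-H^{-1}h=-(I-\eta H)^lH^{-1}h+\eta\sum_{j<l}(I-\eta H)^{l-1-j}\zeta^j.$$

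In the returned average, each $\zeta^j$ has a coefficient of norm at most $\eta/(\gamma\tau)$. So Solve has variance at most $C\omega^2\beta^2/\tau$ and bias at most $C(1-\gamma)^\tau\beta\le C\alpha\beta$. It follows that $\mathrm{Est}(z)$ estimates $\psi(z)$ with bias at most $C\alpha$ and variance at most $C/\tau$.

Now condition on the vector $u$ in Audit. If $u\ne0$, the two evaluation points are at distance $1/\tau$. Taylor's formula gives

$$
\mathbb E[\mathrm{Audit}\,|\,u]=\partial_\theta\psi(z)u+\mathcal O\big(\tau\|u\|(\tau^{-2}+\alpha)\big),\qquad\mathbb E[\|\mathrm{Audit}\|^2\,|\,u]\le C\tau\|u\|^2.
$$

Together with $\mathbb E\|u\|^2\le C\|d\|^2$ and $\|\mathbb Eu-H^{-1}d\|\le C\alpha\|d\|$, this proves (5). ∎

### D. Proof of Lemma 1

*Noise of one update.* Let $\Delta z=z^{k+1}-z^k$, and define $\Delta x$ and $\Delta\theta$ likewise. Because $\tilde z$ is uniform on the segment, the transport noise

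$$\varrho=\hat J(\tilde z)^{\rm T}\Delta x+\hat H(\tilde z)\Delta\theta-\big(G(z^{k+1})-G(z^k)\big)$$

satisfies $\mathbb E_k\varrho=0$. By the definition of Move,

$$
\mathrm{Move}^k(r,\beta)-G(z^{k+1})=(1-\beta)(r-G(z^k))+\beta(\hat G-G)(z^k)+\varrho.\tag{9}
$$

Let $X_k$ be the distance from $r^k$ to the ball of radius $5L\alpha/\gamma$ about $0$. Then $\|\Delta z\|\le C\alpha+X_k$, so $\varphi(\|\Delta z\|)\le C(\alpha^2+X_k)$. Since $H$ and $J$ are bounded and Lipschitz,

$$
\mathbb E_k\|\varrho\|^2\le\omega^2\|\Delta z\|^2+C\varphi(\|\Delta z\|)^2\le C(\omega^2\alpha^2+X_k^2).\tag{10}
$$

In particular,

$$
e^{k+1}=(1-\alpha)e^k+\xi^k,\qquad\mathbb E_k\xi^k=0,\qquad\mathbb E_k\|\xi^k\|^2\le C_1(\omega^2\alpha^2+X_k^2).\tag{11}
$$

*A Lyapunov function.* Given $\mathcal F^k$ and $\tilde z$, the mean of $r^{k+1}$ is $(I-\eta H(\tilde z))r^k+J(\tilde z)^{\rm T}\Delta x-\alpha e^k$. As $\|J^{\rm T}\Delta x\|\le5L\alpha$, this mean lies within $(1-\gamma)X_k+\alpha\|e^k\|$ of the ball. The conditional variance is at most $\omega^2(26\alpha^2+\eta^2\|r^k\|^2)\le C\omega^2\alpha^2+\frac\gamma2X_k^2$. Comparing $r^{k+1}$ with the projection of its mean onto the ball gives

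$$
\mathbb E_kX_{k+1}^2\le(1-\gamma/2)X_k^2+\frac{\alpha^2}\gamma\|e^k\|^2+C\omega^2\alpha^2.\tag{12}
$$

Set $C_2=4C_1/\gamma$ and $N_k=\|e^k\|^2+C_2X_k^2$. Choose $\tau_0$ so that $\alpha\le\min\{\gamma/4,(1+C_2/\gamma)^{-1}\}$. Then (11) and (12) give

$$
\mathbb E_kN_{k+1}\le(1-\alpha)N_k+C\omega^2\alpha^2.\tag{13}
$$

We have $X_0=0$, and $\mathbb E\|e^0\|^2\le C\omega^2\alpha^2$ by (4). Iterating (13), and then (12), yields

$$
\mathbb EN_k\le C\omega^2\alpha,\qquad\mathbb EX_k^2+\mathbb E\|\xi^k\|^2+\mathbb E\|\varrho\|^2\le C\omega^2\alpha^2.\tag{14}
$$

This proves the first two claims. The outer iterates entered only through $\|\Delta x\|\le5\alpha$, so (14) also holds conditionally on all the audit coins.

*The nonlinear term.* Let $V_k=\sqrt{1+N_k}-1$, so that $\varphi(\|e^k\|)\le3V_k$. The map $t\mapsto\sqrt{1+t^2N_k}-1$ is convex and vanishes at $0$. Jensen's inequality and (13) therefore give

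$$\mathbb E_kV_{k+1}\le\sqrt{1+(1-\alpha)N_k}-1+C\alpha^2\le(1-\alpha/2)V_k+C\alpha^2.$$

Given $\mathcal F^k$, both $e^{k+1}$ and $r^{k+1}$ are translates of $\xi^k$, so $V_{k+1}$ is a $C$-Lipschitz function of $\xi^k$. By (14) and conditional independence across nodes, the martingale difference $U_k=\langle V_{i,k+1}-\mathbb E_kV_{i,k+1}\rangle_S$ has $\mathbb EU_k^2\le C\omega^2\alpha^2/|S|$. Finally,

$$0\le\langle V_{i,k}\rangle_S\le\langle\|e_i^0\|\rangle_S+C\alpha+\sum_{j<k}(1-\alpha/2)^{k-1-j}U_j.$$

The right side has $L^2$ norm at most $C\alpha+C\omega\sqrt{\alpha/|S|}\le C\delta_S$. ∎

### E. Proof of Lemma 2

We first bound a joint moment. Let $Y_k=1+\|v^k\|^2$ and $Z_k=X_k^2+\alpha N_k/\gamma$. As in (8), $\mathbb E_kY_{k+1}\le(1-\gamma/2)Y_k+C$, so $\mathbb EY_k\le C$. By (12)–(14), $\mathbb E_kZ_{k+1}\le Z_k+C\alpha^2$ and $\mathbb EZ_k\le C\alpha^2$. Since $Y_{k+1}$ and $Z_{k+1}$ are independent given $\mathcal F^k$,

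$$\mathbb E[Y_{k+1}Z_{k+1}]\le(1-\gamma/2)\mathbb E[Y_kZ_k]+C\alpha^2.$$

Thus $\mathbb E[Y_kZ_k]\le C\alpha^2$. With $d^k=v^k-w(z^k)$, it follows that

$$
\mathbb E\big[\|z^{k+1}-z^k\|^2(1+\|d^{k+1}\|^2)\big]\le C\,\mathbb E[(\alpha^2+X_k^2)Y_k]\le C\alpha^2.\tag{15}
$$

The update of $v$ reads

$$d^{j+1}=(I-\eta H(z^j))d^j+\eta\zeta^j-\big(w(z^{j+1})-w(z^j)\big),$$

where $\mathbb E_j\zeta^j=0$ and $\mathbb E\|\zeta^j\|^2\le C\omega^2$. Put $Q_l(z)=J(z)(I-\eta H(z))^l$. Its norm and its Lipschitz constant are at most $C(l+1)(1-\gamma)^l$. Telescoping $Q_{k-j}(z^j)d^j$ gives, with $l=k-1-j$,

$$
J(z^k)d^k=Q_k(z^0)d^0+\sum_{j<k}\Big[\eta Q_l(z^j)\zeta^j+\big(Q_l(z^{j+1})-Q_l(z^j)\big)d^{j+1}-Q_l(z^j)\big(w(z^{j+1})-w(z^j)\big)\Big].
$$

The initial term is at most $C(1-\gamma)^k$. The terms containing $\zeta^j$ are orthogonal in $L^2$ across times and nodes, so they contribute $C\omega/\sqrt{|S|}$ to the average. By (15), the remaining terms contribute at most $C\alpha\sum_l(l+1)(1-\gamma)^l\le C\alpha$. ∎

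### F. Proof of Lemma 3

Consider the reserve $q_i$ just before the coin toss at $k=t\tau$, and let $h_i=q_i-G_i(z_i^k)$.

*Accuracy of the reserve.* Fix all coins. Suppose $q_i$ has counter $a$ and has undergone $a'$ moves since its creation. By (9), $h_i$ is the average of $a$ gradient noises, plus $a'$ transport noises with deterministic weights in $[0,1]$. These terms are orthogonal, so (14) gives

$$\mathbb E[\|h_i\|^2\,|\,\text{coins}]\le\omega^2/a+Ca'\omega^2\alpha^2.$$

Extend the coins to negative epochs by independent fictitious tosses. Let $\ell$ be the number of epochs since the second most recent success of node $i$. Then $a\ge\min\{\ell\tau,\tau^2\}$ and $a'\le\ell\tau$. Since $\mathbb P(\ell=l)=(l-1)\tau^{-2}(1-1/\tau)^{l-2}$ for $l\ge2$, we have $\mathbb E\ell=2\tau$ and $\mathbb E[1/\ell]\le1/\tau$. (With a single reserve, the last bound would lose a logarithm.) Therefore

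$$
\mathbb E\|h_i\|^2\le C\omega^2\alpha.\tag{16}
$$

*Independence of the reserves.* Fix the coins of the earlier epochs. They determine which draws have entered $q_1,\dots,q_m$. No other variable depends on those draws, because a reserve affects the rest of the algorithm only when it is spent. Condition also on all other draws made before iteration $k$. The paths $z_i^0,\dots,z_i^k$ are then fixed, and by (9) the $h_i$ are independent with mean zero. Hence

$$
\big\|\langle B_i(z_i^k)h_i\rangle_S\big\|_{L^2}\le C\omega\sqrt{\alpha/|S|}.\tag{17}
$$

*The correction.* The input of the audit is $d_i=r_i^k-q_i=e_i^k-h_i$. By Lemma 1 and (16), $\mathbb E\|d_i\|^2\le C\omega^2\alpha$. Let $\tilde c_i$ be the mean of $c_i^t$ given everything before the coin tosses of epoch $t$. Then

$$
c_i^t-A_i(x_i^k)e_i^k=(c_i^t-\tilde c_i)+\big(\tilde c_i-B_i(z_i^k)d_i\big)-B_i(z_i^k)h_i+\big(B_i(z_i^k)-A_i(x_i^k)\big)e_i^k.
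$$

The first terms are orthogonal across nodes. By (5) and the success probability $1/\tau$, each has second moment at most $C\tau^2\mathbb E\|d_i\|^2\le C\omega^2$. The second term has $L^2$ norm at most $C\|d_i\|_{L^2}/\tau\le C\alpha$, again by (5). The average of the third terms is bounded by (17). The average of the fourth terms has $L^2$ norm at most $C\delta_S$, by (3) and Lemma 1. ∎

### G. Proof of Lemma 4

Let $t=\lfloor k/\tau\rfloor$ and $k_0=\max\{t-1,0\}\tau$, so that $k-k_0\le2\tau$. The error $s^k-\nabla\Phi_i(x^k)$ is the sum of five terms. We bound the $L^2$ norm of the average of each over $S$.

1. The fresh noise of Step 2 is orthogonal across nodes and has second moment at most $\omega^2\mathbb EY_k$. It contributes $C\delta_S$.
2. The term $-J(z^k)(v^k-w(z^k))$ is covered by Lemma 2.
3. The term $\psi(z^k)-\nabla\Phi_i(x^k)+A(x^k)e^k$ contributes $C\delta_S$, by (3) and Lemma 1.
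4. The term $c^{t-1}-A(x^{k_0})e^{k_0}$ contributes $C\delta_S$. This is Lemma 3 if $t\ge1$, and follows from $\|e^0\|_{L^2}\le C\alpha$ if $t=0$.
5. By (11), the last term is
$$A(x^{k_0})e^{k_0}-A(x^k)e^k=\big(A(x^{k_0})-A(x^k)\big)e^k+\sum_{j=k_0}^{k-1}A(x^{k_0})(\alpha e^j-\xi^j).$$
Since $\|x^k-x^{k_0}\|\le10\tau\alpha$, the terms containing $e^k$ or $e^j$ contribute $C\tau\alpha\sqrt\alpha=C\alpha$. The terms containing $\xi^j$ are orthogonal across times and nodes, and by (14) they contribute $C\omega\alpha\sqrt{\tau/|S|}\le C\delta_S$. ∎

### H. Proof of Theorem 1

*Gradient tracking.* Lemma 4 for a single node gives $\|s_i^k-s_i^{k-1}\|_{L^2}\le C(\omega+(1-\gamma)^k)$. For $k=0$ this uses $\|\nabla\Phi_i(0)\|\le C$. By (2), $\bar y^k=\bar s^k$ and

$$
\max_i\|y_i^k-\bar s^k\|_{L^2}\le\frac1{4\sqrt m}\Big(\max_i\|y_i^{k-1}-\bar s^{k-1}\|_{L^2}+C\omega+C(1-\gamma)^k\Big).
$$

As $\omega/\sqrt m\le\alpha$ and $1-\gamma\ge3/4$, the left side is at most $C(\alpha+(1-\gamma)^k)$. Put $E_i^k=\|y_i^k-\nabla\Phi(\bar x^k)\|$. Lemma 4 for the whole network and Proposition 2 give the same bound for $\|E_i^k\|_{L^2}$. Since $T=\alpha^{-2}$,

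$$
\frac1T\sum_{k<T}\mathbb E(E_i^k)^2\le C\alpha^2\qquad\text{for every }i.\tag{18}
$$

*Descent.* Any vectors $a,y$ satisfy $a^{\rm T}y/\|y\|\ge\|a\|-2\|a-y\|$. Smoothness of $\Phi$ thus gives

$$\Phi(\bar x^{k+1})\le\Phi(\bar x^k)-\alpha\|\nabla\Phi(\bar x^k)\|+2\alpha\bar E^k+C\alpha^2.$$

Summing over $k$ yields $M\le C\alpha+\frac1T\sum_k(2\bar E^k+E_1^k)$, so $\mathbb EM^2\le C\alpha^2$ by (18). At least $T/2$ indices are eligible for $\hat k$. Therefore

$$\mathbb E\|\nabla\Phi(\bar x^{\hat k})\|^2\le8\,\mathbb EM^2+\frac4T\sum_{k<T}\mathbb E(E_1^k)^2\le C\alpha^2.$$

Proposition 2 transfers this bound to $\hat x_i$ and gives the consensus claim. Since $\|\hat x_i\|\le5/\alpha$, we have $\|\theta_i^*(\hat x_i)\|\le C/\alpha$, and (4) completes the proof of (6).

*Cost.* Each node uses $\mathcal O(T)$ minibatches, of size $b\le1+\sigma^2+\sigma^2T/m$. Each iteration takes $R$ communication rounds. By (2), any two rows of $P$ have a common nonzero position, so the final broadcast takes at most $D\le2R$ rounds. The total number of rounds is thus at most $C_3(\sigma^2T^2/m+(\sigma^2+R)T)$.

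Take the largest $\tau\ge\tau_0$ for which this is at most $K$. Since $(\tau+1)^4\le16T$, we get $1/T\le C(\sigma/\sqrt{mK}+(\sigma^2+R)/K)$. If there is no such $\tau$, the minimum in (7) is at least $1/C$, and the output $(0,0)$ satisfies the bound. ∎

### I. Proof of Theorem 2

In this proof, constants are absolute, hats denote single samples, $x_j$ is the $j$-th coordinate of $x$, and $x_0\equiv1$. We use the chain of [19]:

$$F_n(x)=\sum_{j=1}^n\ell_j(x),\qquad\ell_j(x)=\ell(x_{j-1},x_j),\qquad\ell(a,a')=\Psi(-a)\Upsilon(-a')-\Psi(a)\Upsilon(a').$$

Here $\Upsilon(a)=\sqrt e\int_{-\infty}^ae^{-t^2/2}dt$, and $\Psi(a)=\exp(1-(2a-1)^{-2})$ for $a>1/2$, with $\Psi(a)=0$ otherwise. The function $\ell$ has bounded derivatives of every order, and it vanishes together with them when $|a|\le1/2$. By [20, Lemma 2], $F_n(0)-\inf F_n\le12n$, and $\|\nabla F_n(x)\|>1$ whenever $x_n=0$.

Fix a smooth even function $\Gamma:\mathbb R\to[0,1]$ that equals $0$ on $[-\frac14,\frac14]$ and $1$ outside $(-\frac12,\frac12)$. As in [20], we confine the noise to one link by a smooth indicator,

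$$\Lambda_j(x)=1-\Gamma\Big(\sum_{l\ge j}\Gamma(2x_l)\Big).$$

We have $\|\nabla\Lambda_j\|\le C$, because $(\Gamma')^2\le C\Gamma$ and the gradient vanishes when the sum exceeds $1/2$. Near a point supported on the first $j-1$ coordinates, $\Lambda_j=1$ and no $\Lambda_l$ depends on $x_j,\dots,x_n$. Near a point with $|x_l|>1/4$ for some $l\ge j$, we have $\Lambda_j=0$. So at any point, at most one of the functions $\Lambda_j\ell_j$ has a nonzero value or gradient. The same holds for the functions $\Lambda_j\Gamma(x_{j-1})$.

We build three instances, with a small constant $c$. In each, $\|\nabla\Phi(x)\|>\delta$ whenever $x_n=0$, and coordinate $n$ remains undiscovered with probability at least $1/2$. This gives $\mathbb E\|\nabla\Phi(\hat x)\|^2\ge\delta^2/2$.

*1) The term $\sigma/\sqrt{mK}$.* Assume $\sigma>0$. Take $\delta^2=c\min\{1,\sigma/\sqrt{mK}\}$, $n=\lfloor\delta^{-2}\rfloor$, $g_i=\theta^2/2$ and

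$$\hat f_i(x)=\delta^2\sum_j\big[1+(\chi/\pi-1)\Lambda_j(x/\delta)\big]\ell_j(x/\delta),\qquad\chi\sim\mathrm{Bernoulli}(\pi).$$

Then $\Phi=\delta^2F_n(\cdot/\delta)$, and Assumptions 1–3 hold with $1/\pi=1+\sigma^2/(C\delta^2)$. A call can discover only the next coordinate, and only if $\chi=1$. The expected number of discovered coordinates is at most $5mK\pi\le n/2$. Markov's inequality gives the claim.

*2) The term $D_*/K$.* Take $\delta^2=c\min\{1,D_*/K\}$, $n=\lfloor\delta^{-2}\rfloor$, $g_i=\theta^2/2$ and exact oracles. Let the sets $S_1,S_2$ realize $D_*$. On $S_1$ let $f_i=\frac m{|S_1|}\delta^2\sum_{j\text{ odd}}\ell_j(x/\delta)$. On $S_2$ use the even links in the same way, and elsewhere let $f_i=0$. Again $\Phi=\delta^2F_n(\cdot/\delta)$. Consecutive coordinates are first discovered in opposite sets, at least $D_*$ rounds apart. Since $(n-1)D_*\ge K$, coordinate $n$ is not discovered.

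*3) The term $\sigma^2/K$ and part (ii).* If $\sigma<1$, the term $\sigma^2/K$ is covered by the second instance. So let $\sigma\ge1$; the case $\nu=1$ below then completes (i). Set

$$\delta=c\min\{1,(\sigma^2/K)^{\frac{1+\nu}{3+\nu}}\},\qquad n=\lfloor1/\delta\rfloor,\qquad\lambda=\delta^{1/(1+\nu)}.$$

Let $\theta=(\theta_1,\dots,\theta_n)$ with blocks in $\mathbb R^N$. For vectors $u_{ij}\in\mathbb R^N$, define

$$
\hat g_i=\sum_j\Big[\tfrac12\|\theta_j\|^2-\Gamma(x_{j-1})\big(u_{ij}+\Lambda_j(x)\xi_j\big)^{\rm T}\theta_j\Big],
$$

$$
f_i=\delta F_n(x)-\delta\sum_j\Gamma\Big(\frac{\|\theta_j-u_{ij}\|}\lambda\Big)\Big(1-\Gamma\Big(\frac{x_j}\lambda\Big)\Big)\big[\ell(x_{j-1},x_j)-\ell(x_{j-1},0)\big].
$$

The $\xi_j\sim\mathcal N(0,\sigma_0^2I/N)$ are independent and fresh at each call, with $\sigma_0=\sigma/C$. We put $g_i=\mathbb E\hat g_i$, and the oracles for $f_i$ are exact.

*Admissibility.* Suppose all $\|u_{ij}\|\le2$. Then $H_i=I$, and $J_i$ is bounded, Lipschitz and independent of $\theta$. Only one block is noisy at any point. So Assumptions 2 and 3 hold.

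The inner solution has blocks $\Gamma(x_{j-1})u_{ij}$, which equal $u_{ij}$ whenever $\ell(x_{j-1},\cdot)\not\equiv0$. The last sum in $f_i$ therefore vanishes at $\theta_i^*(x)$, and $\Phi=\delta F_n$.

The $j$-th subtracted term is supported on $|x_j|\le\lambda/2$, where its bracket is $\mathcal O(\lambda)$. Its derivatives of order $l\le3$ are thus $\mathcal O(\delta\lambda^{1-l})$, uniformly in $N$. Terms of equal parity involve disjoint variables. Hence $\|\nabla f_i\|\le C\delta\sqrt n\le C$, and $\nabla^2f_i$ is bounded by $C\delta/\lambda\le C$ and is $C\delta/\lambda^2$-Lipschitz. It is therefore $\nu$-Hölder with constant $C\delta/\lambda^{1+\nu}=C$, as required.

*Each coordinate takes many rounds.* Draw the $u_{ij}$ independently from $\mathcal N(0,I/N)$, and let $n_0=\lfloor\sigma_0^2/(10\lambda^2)\rfloor$. For small $c$ we have $\lambda^2\le1/2$, $n_0\ge1$ and $nn_0\ge K$. Coordinates are discovered in order. Let $t_j$ be the round in which coordinate $j$ is first discovered, with $t_0=1$.

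Fix $j$, and call a query by node $i$ a *hit* if $\|\theta_j-u_{ij}\|\le\lambda/2$. Consider a modified run in which $\Gamma(\|\theta_j-u_{ij}\|/\lambda)$ is replaced by $1$ at every node, stopped after round $\min\{K,t_{j-1}+n_0-1\}$. It agrees with the true run until the first hit.

In the modified run, the $j$-th link equals $\delta\,\ell(x_{j-1},0)$ near $x_j=0$, so coordinate $j$ is never discovered. Thus $\Lambda_j=1$ near every query. The vector $u_{ij}$ enters only through observations $u_{ij}+\xi_j$, made by node $i$ at queries with $x_{j-1}\ne0$. There are at most $5n_0$ of these.

Generate these $5n_0$ observations in advance for each node. Condition on them and on all other randomness of the modified run, apart from $u_{1j},\dots,u_{mj}$. All queries are then fixed, while each $u_{ij}$ is Gaussian with covariance

$$(1+5n_0/\sigma_0^2)^{-1}I/N\succeq\lambda^2I/N.$$

Among balls of a given radius, the one centered at the mean has the largest Gaussian measure. So each query is a hit with probability at most $\mathbb P(\chi_N^2\le N/4)\le4/N$, by Chebyshev's inequality.

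A union bound over the $n$ modified runs and their at most $5mK$ queries shows that, with probability at least $1-20nmK/N$, none of them has a hit. On this event, $t_n\le K$ would force $t_j\ge t_{j-1}+n_0$ for every $j$, and hence $t_n\ge1+nn_0>K$. So coordinate $n$ is not discovered.

Finally, all $\|u_{ij}\|\le2$ with probability at least $1-mn/N$. For large $N$, some fixed admissible choice of the $u_{ij}$ therefore leaves coordinate $n$ undiscovered with probability at least $1/2$. This proves (ii), and taking the hardest of the three instances proves (i). ∎

## References

[1] Y. Niu, Y. Sun, Y. Huang, and J. Xu, "A loopless distributed algorithm for personalized bilevel optimization," *IEEE CDC*, 2023.

[2] S. Ghadimi and M. Wang, "Approximation methods for bilevel programming," arXiv:1802.02246.

[3] M. Dagréou, P. Ablin, S. Vaiter, and T. Moreau, "A framework for bilevel optimization that enables stochastic and global variance reduction algorithms," arXiv:2201.13409.

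[4] B. Kong, S. Zhu, S. Lu, X. Huang, and K. Yuan, "Decentralized bilevel optimization: A perspective from transient iteration complexity," arXiv:2402.03167.

[5] S. Zhu, B. Kong, S. Lu, X. Huang, and K. Yuan, "SPARKLE: A unified single-loop primal-dual framework for decentralized bilevel optimization," arXiv:2411.14166.

[6] S. Lu, X. Cui, M. S. Squillante, B. Kingsbury, and L. Horesh, "Decentralized bilevel optimization for personalized client learning," *ICASSP*, 2022.

[7] Y. Niu, J. Xu, Y. Sun, Y. Huang, and L. Chai, "Distributed stochastic bilevel optimization: Improved complexity and heterogeneity analysis," arXiv:2312.14690.

[8] J. Li, F. Huang, and H. Huang, "Communication-efficient federated bilevel optimization with local and global lower level problems," arXiv:2302.06701.

[9] Y. Hu, J. Wang, Y. Xie, A. Krause, and D. Kuhn, "Contextual stochastic bilevel optimization," *NeurIPS*, 2023.

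[10] Y. Lu and C. De Sa, "Optimal complexity in decentralized training," *ICML*, 2021.

[11] J. Xu, S. Zhu, Y. C. Soh, and L. Xie, "Augmented distributed gradient methods for multi-agent optimization under uncoordinated constant stepsizes," *IEEE CDC*, 2015.

[12] A. Cutkosky and H. Mehta, "Momentum improves normalized SGD," *ICML*, 2020.

[13] H. Tran and A. Cutkosky, "Better SGD using second-order momentum," arXiv:2103.03265.

[14] S. Salehkaleybar *et al.*, "Momentum-based policy gradient with second-order information," arXiv:2205.08253.

[15] T. Chen, Y. Sun, Q. Xiao, and W. Yin, "A single-timescale method for stochastic bilevel optimization," *AISTATS*, 2022.

[16] V. Chernozhukov *et al.*, "Double/debiased machine learning for treatment and structural parameters," *The Econometrics Journal*, vol. 21, 2018.

[17] F. El Khoury, H. Zenati, N. Kallus, M. Arbel, and A. Bibaut, "Parametric rates for nonparametric conditional-moment bilevel optimization," arXiv:2605.21341.

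[18] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth, "The reusable holdout: Preserving validity in adaptive data analysis," *Science*, vol. 349, 2015.

[19] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Mathematical Programming*, vol. 184, 2020.

[20] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, "Lower bounds for non-convex stochastic optimization," arXiv:1912.02365.

[21] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks," *ICML*, 2017.
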